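# Compiling to the fewest linear neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Velez-Ginorio, Amin, Kording and Zdancewic compile the linear language Cajal to linear neurons, and prove that the neurons exactly reflect the behavior of programs of base type. At function types, their compiler can separate programs that behave identically. It also spends $2^n$ neurons on a type with $n$ occurrences of the booleans. We give a compiler that is fully abstract: at every type, two open programs compile to the same neurons if and only if they are contextually equivalent. This remains true with natural numbers and iteration. The compiler uses $d(\tau)$ neurons, where $d(\mathbf 2)=2$ and $d(\sigma\multimap\tau)=1+d(\sigma)(d(\tau)-1)$, which can be as few as $n+1$. We prove that this number is exactly optimal at every type. A compiler that implements application linearly cannot save one neuron, even if it only has to get the sign of each boolean output right.

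## 1 Introduction

This paper asks how faithfully neurons can represent a program, and how many neurons that takes. We study the question for Cajal, the language of Velez-Ginorio, Amin, Kording and Zdancewic [1]. Their main theorem says that a closed boolean program $e$ evaluates to $v$ exactly when $e$ and $v$ compile to the same vector. A sequel adds natural numbers and iteration, and proves the same statement at both base types [2]. A small example shows what goes wrong at other types.

Consider two programs of type $(\mathbf 2\multimap\mathbf 2)\multimap\mathbf 2$.

$$\lambda f.\ \mathsf{if}\ f\,\mathsf{tt}\ \mathsf{then}\ \mathsf{tt}\ \mathsf{else}\ \mathsf{tt}
\qquad\qquad
\lambda f.\ \mathsf{if}\ f\,\mathsf{ff}\ \mathsf{then}\ \mathsf{tt}\ \mathsf{else}\ \mathsf{tt}\tag{1}$$

Each calls $f$, ignores the answer, and returns true. No context can tell them apart. But the compilers of [1, 2] represent $f$ by an arbitrary $2\times2$ matrix. The first program sums its first column, and the second sums its second column. So replacing one by the other changes the network.

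The example also shows wasted space. Every compiled function has equal column sums, so three neurons would do where four are used. At higher types this waste compounds. Both problems have the same repair:

> *One neuron is enough to record every way of discarding a value.*

Our contributions are:

▷ We give a compiler for Cajal, with natural numbers and iteration, and prove it fully abstract for open programs at every type (Section 4.2).

▷ We predict what compiled neurons do when linked against arbitrary real vectors, at every type of the original language (Section 4.3). The linking theorem of [1] covers only vectors produced by the compiler.

▷ We determine the least number of neurons needed at every type, and show that our compiler attains it. The lower bound allows arbitrarily inaccurate outputs, provided their signs are right (Section 5.2).

▷ We show that $r<d(\tau)$ neurons force a mean squared error of at least $1-r/d(\tau)$ after a single application (Section 5.3).

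The last two results address a question from [1, Section 7]: whether dimensionality reduction can improve how the number of neurons scales with the type. At many types an exponential saving is available with no approximation at all. Approximation does not improve the scaling further.

## 2 Linear neurons

A layer of linear neurons is a linear map. As in [1], we measure the neurons needed for a type by the dimension of its vector space.

Each of our spaces carries a nonzero linear functional $\mu$, its *mass*. A linear map $f$ *respects mass* if $\mu\circ f=c\,\mu$ for some real $c$. We then call $c$ the mass of $f$. Choose coordinates in which mass comes first. A map $\mathbb R^m\to\mathbb R^n$ respects mass exactly when its matrix has the form

$$\begin{bmatrix}c&0\\ b&A\end{bmatrix},\qquad c\in\mathbb R,\quad b\in\mathbb R^{n-1},\quad A\in\mathbb R^{(n-1)\times(m-1)}.\tag{2}$$

These matrices form a vector space of dimension $1+m(n-1)$. That space has its own mass, so the construction can be repeated at higher types. When the map and its input both have mass one, (2) is the familiar layer $x\mapsto b+Ax$.

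## 3 Linear programs

A linear program must use each variable, but it need not learn anything from that use. For a boolean $e$, write

$$e;\,e'\quad\text{for}\quad \mathsf{if}\ e\ \mathsf{then}\ e'\ \mathsf{else}\ e'.$$

This consumes $e$ and forgets its value. To forget a function, apply it to some argument and forget the result. Cajal programs terminate and have no effects, so the choice of argument is invisible. The programs in (1) differ only in that choice.

Our compiler sends every such way of forgetting to the mass. The work lies in showing that this one identification accounts for every program equivalence, and that nothing else can be compressed.

## 4 Cajal$(\mathbf 2,\mathbb N,\multimap)$

We treat the larger language of [2]. The language of [1] is its $\mathbb N$-free fragment. At $\mathbb N$-free types our proofs construct only $\mathbb N$-free programs, so every result also holds for that fragment on its own.

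### 4.1 Defining

**Syntax.** Types and expressions are

$$\tau::=\mathbf 2\mid\mathbb N\mid\tau\multimap\tau,$$

$$e::=x\mid\mathsf{tt}\mid\mathsf{ff}\mid\mathsf{if}\ e\ \mathsf{then}\ e\ \mathsf{else}\ e\mid\lambda x.e\mid e\,e\mid0\mid\mathsf{succ}(e)\mid\mathsf{iter}\{e\mid y\hookrightarrow e\}(e).$$

The base types are $\mathbf 2$ and $\mathbb N$. Values are booleans, numerals and abstractions. Binders carry types, which we do not display.

**Evaluating.** Evaluation $e\Downarrow v$ is the usual call-by-value relation. For iteration, suppose that $e_3\Downarrow n$, that $e_1\Downarrow v_0$, and that $\{y\mapsto v_i\}(e_2)\Downarrow v_{i+1}$ for $i<n$. Then $\mathsf{iter}\{e_1\mid y\hookrightarrow e_2\}(e_3)\Downarrow v_n$.

**Typing.** A *program* is a well-typed expression. Below, $\Delta_1\circ\Delta_2$ is a union of contexts with disjoint domains.

$$\frac{}{x{:}\tau\vdash x:\tau}\qquad
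\frac{}{\vdash\mathsf{tt},\mathsf{ff}:\mathbf 2}\qquad
\frac{}{\vdash0:\mathbb N}\qquad
\frac{\Delta\vdash e:\mathbb N}{\Delta\vdash\mathsf{succ}(e):\mathbb N}\qquad
\frac{\Delta,x{:}\sigma\vdash e:\tau}{\Delta\vdash\lambda x.e:\sigma\multimap\tau}$$

$$\frac{\Delta_1\vdash e_1:\sigma\multimap\tau\quad\Delta_2\vdash e_2:\sigma}{\Delta_1\circ\Delta_2\vdash e_1e_2:\tau}\qquad
\frac{\Delta_1\vdash e_1:\mathbf 2\quad\Delta_2\vdash e_2:\tau\quad\Delta_2\vdash e_3:\tau}{\Delta_1\circ\Delta_2\vdash\mathsf{if}\ e_1\ \mathsf{then}\ e_2\ \mathsf{else}\ e_3:\tau}$$

$$\frac{\Delta_1\vdash e_1:\tau\quad y{:}\tau\vdash e_2:\tau\quad\Delta_2\vdash e_3:\mathbb N}{\Delta_1\circ\Delta_2\vdash\mathsf{iter}\{e_1\mid y\hookrightarrow e_2\}(e_3):\tau}$$

Evaluation is deterministic and preserves types. Every closed program evaluates to a value [2, Theorem 1].

**Comparing.** Programs $\Delta\vdash e,e':\tau$ are *contextually equivalent*, written $e\simeq e'$, if $C[e]$ and $C[e']$ evaluate to the same value for every closed boolean context $C[\cdot]$ whose hole has typing $\Delta\vdash\cdot:\tau$.

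### 4.2 Compiling

#### 4.2.1 Types

Each type compiles to a vector space $V_\tau$, a mass $\mu$, and a convergence relation $x_k\to x$ between sequences and vectors. Convergence matters only for types that mention $\mathbb N$.

▷ At a base type, $V_\tau$ has one basis vector $\delta_v$ for each value $v$. We write $x[v]$ for the coefficient of $\delta_v$ in $x$. Only finitely many coefficients are nonzero, and $\mu(x)$ is their sum. We put $x_k\to x$ if $x_k=x$ for all large $k$.

▷ $V_{\sigma\multimap\tau}$ consists of the linear maps $f:V_\sigma\to V_\tau$ that respect mass and satisfy $f(x_k)\to f(x)$ whenever $x_k\to x$. Its mass is determined by $\mu(f(x))=\mu(f)\mu(x)$. We put $f_k\to f$ if $f_k(x_k)\to f(x)$ whenever $x_k\to x$.

To count neurons, put $d(\tau)=\infty$ if $\tau$ mentions $\mathbb N$, and otherwise

$$d(\mathbf 2)=2,\qquad d(\sigma\multimap\tau)=1+d(\sigma)\,\bigl(d(\tau)-1\bigr).$$

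Equivalently, $d(\tau_1\multimap\cdots\multimap\tau_n\multimap\mathbf 2)=1+\prod_i d(\tau_i)$.

#### 4.2.2 Programs

A *target environment* $\gamma$ for $\Delta$ assigns an arbitrary vector $\gamma(x)\in V_\sigma$ to each $x{:}\sigma$ in $\Delta$. Its restrictions to $\Delta_1$ and $\Delta_2$ are $\gamma_1$ and $\gamma_2$. The compiling rules are those of [1, 2], read in the new spaces.

$$\begin{aligned}
[\![x]\!]\gamma&=\gamma(x)\\
[\![v]\!]&=\delta_v\qquad(v=\mathsf{tt},\mathsf{ff},0)\\
[\![\mathsf{succ}(e)]\!]\gamma&=\textstyle\sum_n([\![e]\!]\gamma)[n]\,\delta_{n+1}\\
[\![\lambda x.e]\!]\gamma&=\bigl(u\mapsto[\![e]\!](\gamma,x\mapsto u)\bigr)\\
[\![e_1e_2]\!]\gamma&=([\![e_1]\!]\gamma_1)([\![e_2]\!]\gamma_2)\\
[\![\mathsf{if}\ e_1\ \mathsf{then}\ e_2\ \mathsf{else}\ e_3]\!]\gamma&=([\![e_1]\!]\gamma_1)[\mathsf{tt}]\cdot[\![e_2]\!]\gamma_2+([\![e_1]\!]\gamma_1)[\mathsf{ff}]\cdot[\![e_3]\!]\gamma_2\\
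[\![\mathsf{iter}\{e_1\mid y\hookrightarrow e_2\}(e_3)]\!]\gamma&=\textstyle\sum_n([\![e_3]\!]\gamma_2)[n]\cdot[\![e_2]\!]^n([\![e_1]\!]\gamma_1)
\end{aligned}$$

On the $\mathbb N$-free fragment this is an algorithm on matrices. Store a boolean $x$ as $(x[\mathsf{tt}]+x[\mathsf{ff}],\ x[\mathsf{tt}]-x[\mathsf{ff}])$, and a function as the entries $(c,b,A)$ of (2). An abstraction is computed by running its body on a basis. An application is a matrix–vector product.

#### 4.2.3 Proving the compiler is correct

> **Theorem 1 (Compiler captures behavior at every type).** If $\Delta\vdash e:\tau$ and $\Delta\vdash e':\tau$, then
>
> (a) $e\simeq e'\implies[\![e]\!]=[\![e']\!]$,
>
> (b) $e\not\simeq e'\implies[\![e]\!]\ne[\![e']\!]$.
>
> Moreover, if $e$ is closed and $e\Downarrow v$, then $[\![e]\!]=[\![v]\!]$.

In particular, a closed program and a value compile to the same vector exactly when the program evaluates to an equivalent value. At base types, equivalent values are identical, and we recover the correctness statements of [1, 2]. Example (1) shows that (a) is false for those compilers.

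*Outline of Proof.* Two lemmas show that the compiler is well defined and give (b).

> **Lemma 1 (Compiled types are well formed).** Each $V_\tau$ is a vector space with a nonzero linear mass, and
>
> (a) constant sequences converge to their value, convergence respects linear combinations, and it is unaffected by changing finitely many terms;
>
> (b) if $x_k\to x$, then $\mu(x_k)=\mu(x)$ for all large $k$;
>
> (c) if $\tau$ is $\mathbb N$-free, then $\dim V_\tau=d(\tau)$, and $x_k\to x$ exactly when $x_k=x$ for all large $k$.

> **Lemma 2 (Compiled programs multiply mass and follow evaluation).** If $\Delta\vdash e:\tau$, then $[\![e]\!]$ is a multilinear map into $V_\tau$. It preserves convergence jointly in all its arguments, and $\mu([\![e]\!]\gamma)=\prod_x\mu(\gamma(x))$. Substituting a closed value $v$ for a variable is the same as linking that variable against $[\![v]\!]$. If $e$ is closed and $e\Downarrow v$, then $[\![e]\!]=[\![v]\!]$.

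For (a), we must turn vectors that separate two programs into a context that separates them. A *test* at $\tau$ is a closed program $t:\tau\multimap\mathbf 2$. It defines a linear functional $\hat t(x)=([\![t]\!]x)[\mathsf{tt}]$. Let $\mathcal T_\tau$ be the span of these functionals. Let $\mathcal D_\tau\subseteq V_\tau$ be the span of the compiled closed programs.

> **Lemma 3 (Programs and tests approximate every vector).** At each type there are linear maps $p_k:V_\tau\to V_\tau$, for $k\geq0$, such that
>
> (a) $p_k$ is a finite sum of maps $x\mapsto\varphi(x)\,u$ with $\varphi\in\mathcal T_\tau$ and $u\in\mathcal D_\tau$;
>
> (b) $\mu\circ p_k=\mu$;
>
> (c) if $x_k\to x$, then $p_k(x_k)\to x$.

By multilinearity, compiled programs that differ somewhere must then differ on compiled arguments. Those arguments supply the context. Full proofs are in Appendix B.1 and B.6–B.8.

### 4.3 Linking

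A nonlinear network feeding a variable of type $\sigma$ may produce any vector in $V_\sigma$. Theorem 1 is an equality of functions on all such vectors. So replacing a program by an equivalent one changes neither the outputs nor the derivatives of the surrounding network.

We can also say what the outputs are. A *source environment* $s$ maps the variables of $\Delta$ to closed values of the right types.

> **Theorem 2 (Evaluation predicts behavior in every target environment).** Suppose each type in $\Delta$ is $\mathbb N$-free or is $\mathbb N$ itself. For every target environment $\gamma$ there are source environments $s_1,\dots,s_m$ and reals $c_1,\dots,c_m$ such that, for every program $\Delta\vdash e:\tau$,
> $$[\![e]\!]\gamma=\sum_i c_i\,[\![v_i]\!],\qquad\text{where } s_i(e)\Downarrow v_i.$$

*Outline of Proof.* At these types the compiled values span the whole space. Expand $\gamma$ and use multilinearity (Appendix B.2).

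The $s_i$ and $c_i$ do not depend on $e$. The statement fails for the compilers of [1, 2] when $\Delta$ is $f:\mathbf 2\multimap\mathbf 2$. The two bodies in (1) agree in every source environment, but they disagree on any matrix with unequal column sums.

## 5 Counting neurons

### 5.1 What the compiler saves

| Type | Neurons in [1, 2] | $d(\tau)$ |
|---|---|---|
| $\mathbf 2\multimap\mathbf 2$ | 4 | 3 |
| $\kappa=\mathbf 2\multimap\mathbf 2\multimap\mathbf 2$ | 8 | 5 |
| $(\mathbf 2\multimap\mathbf 2)\multimap\mathbf 2\multimap\mathbf 2$ | 16 | 7 |
| $\kappa\multimap\kappa\multimap\mathbf 2$, the type of Church equality in [1] | 128 | 26 |
| $(\cdots(\mathbf 2\multimap\mathbf 2)\multimap\cdots)\multimap\mathbf 2$, with $n$ booleans | $2^n$ | $n+1$ |

For an $\mathbb N$-free type with $n$ booleans, induction gives $n+1\le d(\tau)\le2^{n-1}+1$.

The saving is also exponential on average. View $\tau_1\multimap\cdots\multimap\tau_k\multimap\mathbf 2$ as a plane tree whose root has subtrees $\tau_1,\dots,\tau_k$. Then $d(\tau)$ counts its antichains, including the empty one. The mean number of antichains in a plane tree with $n$ vertices is known to be $\Theta((25/16)^n)$ [16, 17].

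### 5.2 What no compiler can save

For the lower bound we ask very little of a compiler. It assigns a real vector space $W_\tau$ to each type, and a vector $\langle e\rangle\in W_\tau$ to each closed program of that type.

▷ It is *linear* if each closed $f:\sigma\multimap\tau$ has a linear map $L_f$ with $\langle f\,e\rangle=L_f\langle e\rangle$ for all closed $e:\sigma$.

▷ It is *sign-correct* if some linear functional $\ell$ on $W_{\mathbf 2}$ satisfies $\ell\langle e\rangle\ge0\iff e\Downarrow\mathsf{tt}$, for all closed $e:\mathbf 2$.

Sign-correctness covers the rule used to score the classification experiments of [1], which compares two output neurons. We require no margin and no bound on the error. Equivalent programs may compile to different vectors.

> **Theorem 3 (No compiler uses fewer neurons).** The compiler of Section 4 is linear and sign-correct, and $\dim V_\tau=d(\tau)$. Every linear, sign-correct compiler has $\dim W_\tau\ge d(\tau)$ at every type $\tau$.

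Reading only a sign can save a great deal in other settings. A linear recurrence needs dimension $q$ to output the indicator of "$q$ divides $n$". Yet dimension three computes $\cos(2\pi n/q)-\cos(\pi/q)$, which has the right sign. So Theorem 3 needs more than a rank computation.

*Outline of Proof.* Let $\tau$ be $\mathbb N$-free. We can negate any chosen occurrences of $\mathbf 2$ in $\tau$. These choices form a group $G_\tau$, and each $g\in G_\tau$ is carried out by a program $\mathsf{flip}_g:\tau\multimap\tau$ (Appendix A.3). A *character* is a homomorphism to $\{\pm1\}$. For a closed boolean program, let $\operatorname{sg}(e)$ be $1$ if $e\Downarrow\mathsf{tt}$ and $-1$ otherwise.

> **Lemma 4 (Programs observe $d(\tau)$ characters).** For $\mathbb N$-free $\tau$ there is a set $X_\tau$ of $d(\tau)$ characters of $G_\tau$, including the trivial one, with the following property. Each $\chi\in X_\tau$ has a closed program $m_\chi:\tau$ and a test $t_\chi$ such that
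> $$\operatorname{sg}\bigl(t_\chi(\mathsf{flip}_g\,m_\chi)\bigr)=\chi(g)\qquad\text{for all }g\in G_\tau.$$

A compiler must get these signs right after any sequence of flips. Its matrices for the flips need not commute or be invertible, so we work with an arbitrary monoid.

> **Lemma 5 (Each character costs a neuron).** Let $\rho$ be a representation of a monoid $\Gamma$ on a finite-dimensional real space $U$. Let $X$ be a finite set of characters of $\Gamma$. Suppose each $\chi\in X$ has a vector $u_\chi$ and a linear functional $\varphi_\chi$ with
> $$\chi(w)\,\varphi_\chi(\rho(w)u_\chi)>0\qquad\text{for all }w\in\Gamma.$$
> Then $\dim U\ge|X|$.

Each character gives an invariant convex cone. If two characters share an irreducible factor, the Perron–Frobenius theorem forces that factor to split in half under a submonoid, and we can induct. Full proofs are in Appendix B.3, B.9 and B.10.

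Call a compiler *exact* if it satisfies the main theorem of [1]: for closed boolean $e$ and $v$, we have $\langle e\rangle=\langle v\rangle$ if and only if $e\Downarrow v$.

> **Corollary 1 (The smallest exact compiler is unique).** If a linear, exact compiler has $\dim W_\tau=d(\tau)<\infty$, then a linear isomorphism $W_\tau\to V_\tau$ sends $\langle e\rangle$ to $[\![e]\!]$ for every closed $e:\tau$.

Thus any linear, exact compiler that attains the bound at an $\mathbb N$-free type is fully abstract for closed programs of that type (Appendix B.4).

### 5.3 What one application costs

Theorem 3 uses arbitrarily long programs. One might still hope to compress a network that performs a single application to a small program, and is accurate only on average.

> **Theorem 4 (Missing neurons force error).** For each $\mathbb N$-free $\tau$ there are a random closed program $M:\tau$ and an independent random test $T$, both of size $O(|\tau|)$, with the following property. For all functions $u$ and $w$ from programs to $\mathbb R^r$,
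> $$\mathbb E\Bigl[\bigl(w(T)\cdot u(M)-\operatorname{sg}(T\,M)\bigr)^2\Bigr]\ \ge\ 1-\frac r{d(\tau)}.$$

Sizes here ignore type annotations. The encodings $u$ and $w$ may be nonlinear or learned. A root mean squared error of $\varepsilon$ still needs $(1-\varepsilon^2)\,d(\tau)$ neurons.

*Outline of Proof.* We choose the distributions so that the kernel $\operatorname{sg}(T\,M)$ has no singular value above $d(\tau)^{-1/2}$. Its squared singular values sum to one, so rank $r$ captures at most $r/d(\tau)$ of that sum (Appendix B.5).

## 6 Related Work

### 6.1 Compiler correctness

The language, the compiling rules and the proof that evaluation preserves compiled vectors are due to Velez-Ginorio et al. [1, 2]. Those papers are the closest to ours. They interpret a function type by all linear maps, and their two-sided correctness theorems concern base types. They prove neither full abstraction nor a lower bound over all compilers.

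### 6.2 Categorical semantics

Maps that respect mass are not new. They are affine maps in homogeneous coordinates, and affine spaces form a standard monoidal closed category [4]. Tasson uses affine subspaces to describe totality [5]. Kissinger and Uijlen [6] and Simmons and Kissinger [7] use discarding to describe higher-order causality. These three works mark a subset of the full space of linear maps. We replace the space at each arrow, so that a functional is defined only on the smaller space. This is what identifies the programs in (1).

Valiron and Zdancewic study vector spaces over finite fields as a model that is adequate but not fully abstract [3]. Selinger and Valiron prove full abstraction for a linear quantum language [8]. We borrow from them the idea that, in a linear language, a weak form of definability suffices. Our treatment of $\mathbb N$ adapts limit spaces and the density argument for the Kleene–Kreisel functionals [9, 10].

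### 6.3 Linear automata

Corollary 1 follows the classical argument for minimal realizations of weighted automata [11]. That argument needs exact outputs. When only signs are known, spectral bounds such as Forster's [12] lose a square root. Lemma 5 avoids this loss by using composition. Its ingredients are Perron–Frobenius theory for cones [13] and an index-two splitting in the style of Clifford [14]. Group representations are also used to study linear recurrent memory in [18]. The last step of Theorem 4 is the Eckart–Young argument [15].

## 7 Discussion

For Cajal, a single compiler is both fully abstract and as small as possible. Exponential growth remains at some types, such as functions of many boolean arguments. Theorems 3 and 4 show that it cannot be avoided while application stays linear. Allowing biases saves at most one neuron, since an affine map becomes linear after adding a constant coordinate.

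Our lower bounds do not cover nonlinear implementations of application. We have not treated sums or products, where negating booleans no longer supplies enough characters. We have also run no experiments, and make no claim about how the smaller representation affects learning.

## A Definitions

### A.1 Making and discarding values

Define closed programs $\mathsf{any}_\tau:\tau$ and $\mathsf{drop}_\tau:\tau\multimap\mathbf 2$ by

$$\begin{aligned}
\mathsf{any}_{\mathbf 2}&=\mathsf{tt},&\mathsf{drop}_{\mathbf 2}&=\lambda x.\ x;\mathsf{tt},\\
\mathsf{any}_{\mathbb N}&=0,&\mathsf{drop}_{\mathbb N}&=\lambda x.\ \mathsf{iter}\{\mathsf{tt}\mid y\hookrightarrow y\}(x),\\
\mathsf{any}_{\sigma\multimap\tau}&=\lambda x.\ \mathsf{drop}_\sigma\,x;\mathsf{any}_\tau,\qquad&\mathsf{drop}_{\sigma\multimap\tau}&=\lambda f.\ \mathsf{drop}_\tau(f\,\mathsf{any}_\sigma).
\end{aligned}$$

Closed programs have mass one by Lemma 2. Induction on types then gives

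$$[\![\mathsf{drop}_\tau]\!]x=\mu(x)\,\delta_{\mathsf{tt}},\qquad[\![\mathsf{any}_{\sigma\multimap\tau}]\!]x=\mu(x)\,[\![\mathsf{any}_\tau]\!].$$

### A.2 Looking up a numeral

For boolean values $c_0,\dots,c_j$, define the *lookup test* at $\mathbb N$ as

$$\lambda x.\ \mathsf{iter}\{\,\lambda b_0\dots b_j.\ b_1;\dots;b_j;b_0\ \mid\ y\hookrightarrow\lambda b_0\dots b_j.\ b_0;\ y\,b_1\cdots b_j\,\mathsf{ff}\,\}(x)\ c_0\cdots c_j.$$

The base case returns its first argument. Each step shifts the arguments left and appends $\mathsf{ff}$. So on the numeral $n$, the test returns $c_n$ if $n\le j$, and $\mathsf{ff}$ otherwise.

### A.3 Flipping booleans

Let $\mathsf{not}=\lambda x.\ \mathsf{if}\ x\ \mathsf{then}\ \mathsf{ff}\ \mathsf{else}\ \mathsf{tt}$. For $\mathbb N$-free types put $G_{\mathbf 2}=\{\pm1\}$ and $G_{\sigma\multimap\tau}=G_\sigma\times G_\tau$. Define

$$\mathsf{flip}_1=\lambda x.x,\qquad\mathsf{flip}_{-1}=\mathsf{not},\qquad\mathsf{flip}_{(g,h)}=\lambda f.\lambda x.\ \mathsf{flip}_h(f(\mathsf{flip}_g\,x)).$$

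Write $R_g=[\![\mathsf{flip}_g]\!]$, so that $R_{(g,h)}f=R_h\circ f\circ R_g$. The groups are abelian, so induction on types gives $R_gR_{g'}=R_{gg'}$ and $R_1=\mathrm{id}$.

## B Proofs

The theorems come first. The lemmas in B.6–B.10 do not depend on them. We often use one consequence of termination and Lemma 2: a closed program of base type evaluates to $v$ exactly when it compiles to $\delta_v$.

### B.1 Theorem 1 (Compiler captures behavior at every type)

*Proof.* The claim about evaluation is part of Lemma 2. We prove the contrapositive of each condition.

▷ **Condition (a).** Suppose $[\![e]\!]\ne[\![e']\!]$. Write $\tau=\tau_1\multimap\cdots\multimap\tau_n\multimap\iota$ with $\iota$ a base type. Supplying an environment and then $n$ arguments turns $[\![e]\!]$ and $[\![e']\!]$ into maps $F$ and $F'$ with values in $V_\iota$. By Lemma 2 and the definition of convergence at function types, both are multilinear and preserve convergence jointly. They differ at some tuple $(z_1,\dots,z_m)$.

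By Lemma 3(c), $p_kz_i\to z_i$. Convergence in $V_\iota$ is eventual equality, so $F$ and $F'$ differ at $(p_kz_1,\dots,p_kz_m)$ for large $k$. By Lemma 3(a), each $p_kz_i$ is a linear combination of compiled closed programs. By multilinearity, $F$ and $F'$ differ at some tuple $([\![b_1]\!],\dots,[\![b_m]\!])$ with each $b_i$ closed.

Let $C=(\lambda\Delta.[\cdot])\,b_1\cdots b_m$, where $\lambda\Delta$ abstracts the variables of $\Delta$ in order. Then $C[e]$ and $C[e']$ compile to different vectors, so they evaluate to different values. If $\iota=\mathbb N$, apply a lookup test that separates the two numerals. In either case $e\not\simeq e'$.

▷ **Condition (b).** Suppose $[\![e]\!]=[\![e']\!]$. Each compiling rule depends only on the compiled subprograms. Hence $[\![C[e]]\!]=[\![C[e']]\!]$ for every closed boolean context $C$. These programs therefore evaluate to the same value, and $e\simeq e'$. ∎

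### B.2 Theorem 2 (Evaluation predicts behavior in every target environment)

*Proof.* If $\sigma$ is $\mathbb N$-free and $x\in V_\sigma$, Lemmas 1(c) and 3 give $x=p_kx\in\mathcal D_\sigma$ for large $k$. Also $V_{\mathbb N}=\mathcal D_{\mathbb N}$ by definition. By termination and Lemma 2, $\mathcal D_\sigma$ is spanned by compiled closed values.

So we can write $\gamma(x)=\sum_jc_{x,j}[\![v_{x,j}]\!]$ for each variable $x$. For each choice $i$ of one index $i(x)$ per variable, put $s_i(x)=v_{x,i(x)}$ and $c_i=\prod_xc_{x,i(x)}$. Multilinearity and substitution give $[\![e]\!]\gamma=\sum_ic_i[\![s_i(e)]\!]$. Finally $[\![s_i(e)]\!]=[\![v_i]\!]$ by Lemma 2. ∎

### B.3 Theorem 3 (No compiler uses fewer neurons)

*Proof.* For our compiler, take $L_f=[\![f]\!]$ and $\ell(x)=x[\mathsf{tt}]-x[\mathsf{ff}]$. Its dimension at $\mathbb N$-free types is given by Lemma 1(c). At other types it is infinite, by the lower bound that we now prove.

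Take any linear, sign-correct compiler, and put $\ell'=\ell-\ell\circ L_{\mathsf{not}}$. Exactly one of $\ell\langle e\rangle$ and $\ell\langle\mathsf{not}\,e\rangle$ is negative. Therefore

$$\operatorname{sg}(e)\,\ell'\langle e\rangle>0\qquad\text{for all closed }e:\mathbf 2.\tag{3}$$

▷ **Case $\tau$ is $\mathbb N$-free.** We may assume that $W_\tau$ has finite dimension. Let $\Gamma$ be the free monoid on the set $G_\tau$, and let the letter $g$ act on $W_\tau$ by $L_{\mathsf{flip}_g}$. The characters in $X_\tau$ extend to $d(\tau)$ distinct characters of $\Gamma$. Put $u_\chi=\langle m_\chi\rangle$ and $\varphi_\chi=\ell'\circ L_{t_\chi}$. For a word $w=g_1\dots g_k$,

$$\varphi_\chi(\rho(w)u_\chi)=\ell'\bigl\langle t_\chi(\mathsf{flip}_{g_1}(\cdots(\mathsf{flip}_{g_k}m_\chi)))\bigr\rangle.$$

Let $g$ be the product of the letters in $G_\tau$. By A.3, our own compiler sends the displayed program and $t_\chi(\mathsf{flip}_g\,m_\chi)$ to the same vector. So they have the same value, whose sign is $\chi(w)$ by Lemma 4. Now (3) gives the hypothesis of Lemma 5, and $\dim W_\tau\ge d(\tau)$.

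▷ **Case $\tau$ mentions $\mathbb N$.** Let $E_\tau$ be the matrix with entries $\operatorname{sg}(t\,m)$, indexed by tests $t$ and closed programs $m$. We first show that $E_{\tau_1\multimap\tau_2}$ contains both $E_{\tau_2}$ and the transpose of $E_{\tau_1}$.

For $E_{\tau_2}$, use the programs $\lambda x.\ \mathsf{drop}_{\tau_1}x;m$ and the tests $\lambda f.\ t(f\,\mathsf{any}_{\tau_1})$. It follows that every $E_{\tau_2}$ contains the matrix of a base type. So there are a test $t_0$ and closed $b,b':\tau_2$ with $t_0\,b\Downarrow\mathsf{tt}$ and $t_0\,b'\Downarrow\mathsf{ff}$. For the transpose of $E_{\tau_1}$, use the programs $\lambda x.\ \mathsf{if}\ t\,x\ \mathsf{then}\ b\ \mathsf{else}\ b'$ and the tests $\lambda f.\ t_0(f\,m)$.

By A.2, $E_{\mathbb N}$ contains the $2^k\times k$ matrix of all sign vectors, for every $k$. Hence $E_\tau$ contains that matrix or its transpose. By (3), the entries of $E_\tau$ are the signs of the nonzero numbers $(\ell'\circ L_t)\langle m\rangle$.

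So $W_\tau$ or its dual contains vectors $y_1,\dots,y_k$ on which linear functionals realize every strict sign pattern. These vectors are independent. Indeed, if the $c_i$ are not all zero, a functional matching the signs of the nonzero $c_i$ is positive on $\sum_ic_iy_i$. Thus $\dim W_\tau\ge k$ for every $k$. ∎

### B.4 Corollary 1 (The smallest exact compiler is unique)

*Proof.* First, $\langle\mathsf{tt}\rangle$ and $\langle\mathsf{ff}\rangle$ are independent. Suppose $a\langle\mathsf{tt}\rangle+b\langle\mathsf{ff}\rangle=0$. Applying the maps of the two constant functions gives $(a+b)\langle\mathsf{tt}\rangle=(a+b)\langle\mathsf{ff}\rangle=0$. The two vectors are distinct, so $a+b=0$, and then $a=b=0$.

Now suppose $\sum_ic_i\langle e_i\rangle=0$ in $W_\tau$, and put $x=\sum_ic_i[\![e_i]\!]$. For a test $t$, apply $L_t$ and read off the coefficient of $\langle\mathsf{tt}\rangle$. It is the sum of the $c_i$ with $t\,e_i\Downarrow\mathsf{tt}$, which equals $\hat t(x)$. So $\hat t(x)=0$ for all $t$. By Lemmas 1(c) and 3, $x=p_kx=0$ for large $k$.

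Therefore $\langle e\rangle\mapsto[\![e]\!]$ extends linearly to the span of the vectors $\langle e\rangle$. Its image is $\mathcal D_\tau=V_\tau$, as in B.2. Since $\dim W_\tau=\dim V_\tau$, that span is all of $W_\tau$ and the map is an isomorphism. ∎

### B.5 Theorem 4 (Missing neurons force error)

*Proof.* Write $\tau=\tau_1\multimap\cdots\multimap\tau_n\multimap\mathbf 2$ with $n\ge0$. Put $d=d(\tau)=1+\prod_id(\tau_i)$. Let $e*e'$ denote the application of

$$\lambda x.\lambda y.\ \mathsf{if}\ x\ \mathsf{then}\ y\ \mathsf{else}\ \mathsf{not}\,y$$

to $e$ and $e'$. This operation multiplies signs. Given $M_i$ and $T_i$ at each $\tau_i$, define

$$M=\lambda x_1\dots x_n.\ \xi*(T_1x_1)*\cdots*(T_nx_n),\qquad T=\lambda f.\ c\,(f\,M_1\cdots M_n).$$

Here $\xi$ is a uniformly random boolean. The program $c$ is $\mathsf{drop}_{\mathbf 2}$ with probability $1/d$, and the identity otherwise. All choices are independent. The construction adds $O(n+1)$ symbols to those of the $M_i$ and $T_i$, so the total size is $O(|\tau|)$.

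View $M$ as a function of $(\xi,T_1,\dots,T_n)$, and $T$ as a function of $(c,M_1,\dots,M_n)$. Between the $L^2$ spaces of these finite probability spaces, define

$$Kh=\mathbb E_{\xi,T_1,\dots,T_n}\bigl[\operatorname{sg}(T\,M)\,h\bigr].$$

We show by induction on $\tau$ that $\|K\|^2\le1/d$. Let $K_i$ be the corresponding operator at $\tau_i$. Write $h=h_0+\operatorname{sg}(\xi)h_1$, where $h_0$ and $h_1$ depend only on the $T_i$. Then $\|h\|^2=\|h_0\|^2+\|h_1\|^2$.

▷ When $c=\mathsf{drop}_{\mathbf 2}$, we have $\operatorname{sg}(T\,M)=1$. So $Kh=\mathbb Eh_0$.

▷ When $c$ is the identity, we have $\operatorname{sg}(T\,M)=\operatorname{sg}(\xi)\prod_i\operatorname{sg}(T_iM_i)$. So $Kh=(K_1^*\otimes\cdots\otimes K_n^*)h_1$. By induction its squared norm is at most $\|h_1\|^2/(d-1)$. This includes $n=0$, where the empty tensor product is the identity on $\mathbb R$.

Weighting the two cases gives

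$$\|Kh\|^2\le\frac1d\|h_0\|^2+\frac{d-1}d\cdot\frac{\|h_1\|^2}{d-1}=\frac{\|h\|^2}d.$$

The kernel $w(T)\cdot u(M)$ defines an operator $K'$ of rank at most $r$. The mean squared error is $\|K-K'\|_{\mathrm{HS}}^2$, in the Hilbert–Schmidt norm. Also $\|K\|_{\mathrm{HS}}^2=1$, because the kernel of $K$ takes values $\pm1$. Let $\Pi$ be the orthogonal projection onto the range of $K'$. Then

$$\|K-K'\|_{\mathrm{HS}}^2\ge\|(1-\Pi)K\|_{\mathrm{HS}}^2=1-\|\Pi K\|_{\mathrm{HS}}^2\ge1-r\|K\|^2\ge1-\frac rd.\qquad∎$$

### B.6 Lemma 1 (Compiled types are well formed)

*Proof.* We use induction on types. The claims are immediate at base types, so consider $\sigma\multimap\tau$.

By (a) at $\tau$, the maps in $V_{\sigma\multimap\tau}$ are closed under linear combinations. Choose $a\in V_\sigma$ and $b\in V_\tau$ of mass one. Then $\mu(f)=\mu(f(a))$, so the mass is well defined and linear. The map $x\mapsto\mu(x)b$ preserves convergence, by (b) at $\sigma$ and (a) at $\tau$. It has mass one, so the mass is nonzero.

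▷ **Condition (a).** The constant sequence $f$ converges to $f$ because $f$ preserves convergence. The other two properties are inherited from $\tau$.

▷ **Condition (b).** If $f_k\to f$, then $f_k(a)\to f(a)$. By (b) at $\tau$, we get $\mu(f_k)=\mu(f)$ for all large $k$.

▷ **Condition (c).** Convergence at $\sigma$ and $\tau$ is eventual equality, so every linear map preserves it. The dimension is then read off from (2). If $f_k\to f$, then $f_k$ eventually agrees with $f$ on a finite basis of $V_\sigma$, so $f_k=f$ eventually. The converse follows from (a). ∎

### B.7 Lemma 2 (Compiled programs multiply mass and follow evaluation)

*Proof.* We prove membership in $V_\tau$, multilinearity, preservation of convergence and the mass formula together, by induction on typing. Write $\mu(\gamma)=\prod_x\mu(\gamma(x))$.

▷ **Variables, constants and successor.** The first two are immediate. Successor composes with a linear map that preserves mass and eventual equality.

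▷ **Abstraction.** Fix $\gamma$. By induction, $u\mapsto[\![e]\!](\gamma,x\mapsto u)$ is linear and multiplies mass by $\mu(\gamma)$. It preserves convergence, because the constant sequence $\gamma$ converges. So it lies in $V_{\sigma\multimap\tau}$ and has mass $\mu(\gamma)$. Multilinearity in $\gamma$ holds pointwise. Preservation of convergence in $\gamma$ is exactly joint preservation for the body.

▷ **Application.** The map $(f,x)\mapsto f(x)$ is bilinear. By definition it multiplies masses and preserves convergence jointly. The contexts are disjoint, so the composite is multilinear and has mass $\mu(\gamma_1)\mu(\gamma_2)$.

▷ **Conditional.** The two coefficients are multilinear in $\gamma_1$ and sum to $\mu(\gamma_1)$. Each branch is multilinear in $\gamma_2$ and has mass $\mu(\gamma_2)$. This gives multilinearity and the mass formula. Along a convergent sequence of environments, the coefficients are eventually those of the limit. So Lemma 1(a) gives convergence.

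▷ **Iteration.** By induction $[\![e_2]\!]$ is linear and preserves mass and convergence. So do its powers. Argue as for the conditional, with the coefficients of $[\![e_3]\!]\gamma_2$. Along a convergent sequence, that vector is eventually a fixed vector of finite support, so the sum is eventually a fixed finite linear combination.

The identity $[\![\{x\mapsto v\}(e)]\!]\gamma=[\![e]\!](\gamma,x\mapsto[\![v]\!])$ follows by induction on $e$. It holds at the variable $x$, and every other rule is built from the compiled subprograms.

For the last claim, induct on $e\Downarrow v$. Values and successor are immediate. For a conditional, the guard compiles to $\delta_{\mathsf{tt}}$ or $\delta_{\mathsf{ff}}$, which selects the evaluated branch. For an application with $e_1\Downarrow\lambda x.e_0$ and $e_2\Downarrow v_2$,

$$[\![e_1e_2]\!]=[\![\lambda x.e_0]\!][\![v_2]\!]=[\![\{x\mapsto v_2\}(e_0)]\!]=[\![v]\!].$$

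For iteration, induction and substitution give $[\![e_3]\!]=\delta_n$, $[\![e_1]\!]=[\![v_0]\!]$ and $[\![e_2]\!][\![v_i]\!]=[\![v_{i+1}]\!]$. So the sum equals $[\![v_n]\!]$. ∎

### B.8 Lemma 3 (Programs and tests approximate every vector)

*Proof.* We use induction on types.

▷ **Case $\mathbf 2$.** Take $p_k=\mathrm{id}$. The two coordinates are the functionals of the tests $\lambda x.x$ and $\mathsf{not}$.

▷ **Case $\mathbb N$.** Take

$$p_kx=\mu(x)\,\delta_0+\sum_{n=1}^kx[n]\,(\delta_n-\delta_0).$$

The functionals $\mu$ and $x\mapsto x[n]$ come from the tests in A.1 and A.2, which gives (a). Each $\delta_n-\delta_0$ has mass zero, which gives (b). For (c), note that $p_kx=x$ once $k$ bounds the support of $x$.

▷ **Case $\sigma\multimap\tau$.** Take $p_kf=p_k^\tau\circ f\circ p_k^\sigma$. By induction,

$$p_k^\sigma=\sum_i\varphi_i(\cdot)\,u_i,\qquad p_k^\tau=\sum_j\psi_j(\cdot)\,w_j,$$

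with functionals and vectors as in (a). We first show that $p_kf\in\mathcal D_{\sigma\multimap\tau}$.

Put $y_i=p_k^\tau(f(u_i))\in\mathcal D_\tau$, so that $(p_kf)(x)=\sum_i\varphi_i(x)y_i$. By (b) at $\sigma$ and $\tau$, this vector has mass $\mu(f)\mu(x)$. With $a=[\![\mathsf{any}_\tau]\!]$, it follows that

$$(p_kf)(x)=\mu(f)\,\mu(x)\,a+\sum_i\varphi_i(x)\,\bigl(y_i-\mu(y_i)\,a\bigr).$$

The first summand is $\mu(f)[\![\mathsf{any}_{\sigma\multimap\tau}]\!]x$. Closed programs have mass one. So the remaining sum is a linear combination of maps $x\mapsto\hat t(x)([\![b]\!]-a)$, with $t$ a test and $b$ closed. Since $([\![t]\!]x)[\mathsf{ff}]=\mu(x)-\hat t(x)$, each such map equals

$$[\![\lambda x.\ \mathsf{if}\ t\,x\ \mathsf{then}\ b\ \mathsf{else}\ \mathsf{any}_\tau]\!]-[\![\mathsf{any}_{\sigma\multimap\tau}]\!].$$

Thus $p_kf\in\mathcal D_{\sigma\multimap\tau}\subseteq V_{\sigma\multimap\tau}$. Its mass is $\mu(f)$, which proves (b).

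Next, $p_kf$ is a linear function of the finitely many numbers $\psi_j(f(u_i))$. Each functional $f\mapsto\psi_j(f(u_i))$ lies in $\mathcal T_{\sigma\multimap\tau}$, as a combination of functionals of tests $\lambda f.\ t(f\,b)$. Choose a basis of the finite-dimensional image of $p_k$. It lies in $\mathcal D_{\sigma\multimap\tau}$, and the coordinates of $p_kf$ in this basis are linear combinations of those numbers. This proves (a).

Finally, suppose $f_k\to f$ and $x_k\to x$. Then $p_k^\sigma x_k\to x$, so $f_k(p_k^\sigma x_k)\to f(x)$, and so $p_k^\tau(f_k(p_k^\sigma x_k))\to f(x)$. This is (c). ∎

### B.9 Lemma 4 (Programs observe $d(\tau)$ characters)

*Proof.* For the trivial character at any type, use $\mathsf{any}_\tau$ and $\mathsf{drop}_\tau$. For the other characters, use induction on types.

▷ **Case $\mathbf 2$.** For the nontrivial character, use $\mathsf{tt}$ and $\lambda x.x$.

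▷ **Case $\sigma\multimap\tau$.** Take $\alpha\in X_\sigma$ and a nontrivial $\beta\in X_\tau$. Choose $h_0$ with $\beta(h_0)=-1$. For the character $(g,h)\mapsto\alpha(g)\beta(h)$, use

$$m=\lambda x.\ \mathsf{if}\ t_\alpha\,x\ \mathsf{then}\ m_\beta\ \mathsf{else}\ \mathsf{flip}_{h_0}m_\beta,\qquad t=\lambda f.\ t_\beta(f\,m_\alpha).$$

Then

$$[\![t(\mathsf{flip}_{(g,h)}m)]\!]=[\![t_\beta]\!]\,R_h\bigl([\![m]\!](R_g[\![m_\alpha]\!])\bigr).$$

By induction, the vector in the outer parentheses is $[\![m_\beta]\!]$ if $\alpha(g)=1$, and $R_{h_0}[\![m_\beta]\!]$ otherwise. The resulting sign is $\beta(h)$ in the first case and $\beta(hh_0)=-\beta(h)$ in the second, as required.

These $d(\sigma)(d(\tau)-1)$ characters are distinct and nontrivial. With the trivial one, they number $d(\sigma\multimap\tau)$. ∎

### B.10 Lemma 5 (Each character costs a neuron)

A *cone* will mean a closed convex cone $Q\ne\{0\}$ with $Q\cap-Q=\{0\}$, in a finite-dimensional real space. We use the following form of the Perron–Frobenius theorem [13, Chapter 1, Section 3].

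> Let $Q$ be a cone with nonempty interior. Let $A$ be a linear map that sends $Q\setminus\{0\}$ into the interior of $Q$. Then the spectral radius of $A$ is a simple eigenvalue. It has an eigenvector in $Q$, and a left eigenvector that is strictly positive on $Q\setminus\{0\}$.

Say that $\chi$ is *positive* on a representation if some cone $Q$ satisfies $\chi(w)\rho(w)Q\subseteq Q$ for all $w$.

*Proof.* There are four steps.

▷ **Step 1. We may assume that every $\rho(w)$ is invertible.**

Choose $z\in\Gamma$ with $\rho(z)$ of least rank. Replacing $z$ by $z^2$ keeps the rank least, and makes $\chi(z)=1$ for every character. Let $U'$ be the image of $\rho(z)$. For any $w$, the space $\rho(zw)U'$ lies in $U'$ and is the image of $\rho(zwz)$. By minimality it equals $U'$.

So the submonoid $\{1\}\cup z\Gamma$ acts invertibly on $U'$. The characters remain distinct on it, since $\chi(zw)=\chi(w)$. The hypothesis holds with $\rho(z)u_\chi$ in place of $u_\chi$, since $\chi(wz)=\chi(w)$. We pass to this representation. The action on each of its subquotients is then invertible too.

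▷ **Step 2. Positivity passes to a subspace or to its quotient.**

Let $\chi$ be positive with cone $Q$, and let $S$ be an invariant subspace. If $Q\cap S\ne\{0\}$, this intersection shows that $\chi$ is positive on $S$.

Suppose instead that $Q\cap S=\{0\}$. Some linear functional is strictly positive on $Q\setminus\{0\}$. The part of $Q$ where it equals one is a compact convex set that generates $Q$. The image of this set modulo $S$ is compact, convex and misses zero. So the image of $Q$ is a cone, and it shows that $\chi$ is positive on the quotient by $S$.

▷ **Step 3. Each $\chi\in X$ is positive on some composition factor of $U$.**

Put

$$P=\{x\in U:\ \chi(w)\,\varphi_\chi(\rho(w)x)\ge0\text{ for all }w\}.$$

This set is closed, convex, stable under nonnegative scaling, and preserved by every $\chi(w)\rho(w)$. So $N=P\cap-P$ is an invariant subspace. By hypothesis $u_\chi\in P\setminus N$. Hence $P/N$ is a cone, and $\chi$ is positive on $U/N$. Repeated use of Step 2 makes $\chi$ positive on an irreducible subquotient of $U$.

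Fix a composition series of $U$. By the Jordan–Hölder theorem, that subquotient is isomorphic to one of its factors. The dimensions of the factors sum to $\dim U$. So the next step completes the proof.

▷ **Step 4. If a monoid $\Gamma$ acts irreducibly and invertibly on $U\neq0$, and every character in a finite set $Y$ is positive on $U$, then $|Y|\le\dim U$.**

We induct on $|Y|$, for all monoids and representations at once. The claim is trivial when $|Y|\le1$. Otherwise, multiply $\rho$ and all members of $Y$ by one fixed member of $Y$. This changes neither the invariant subspaces nor the cones. Now $Y$ contains the trivial character and some $\psi\ne1$. Put $\Gamma_0=\{w:\psi(w)=1\}$, and fix $a$ with $\psi(a)=-1$.

*The space $U$ is reducible under $\Gamma_0$.* Suppose it were irreducible. Let $Q_1$ and $Q_2$ be cones for $1$ and $\psi$. Both are preserved by $\rho(\Gamma_0)$. So both span $U$ and have nonempty interior.

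Choose $w_1,\dots,w_k\in\Gamma_0$ whose images under $\rho$ span the linear span of $\rho(\Gamma_0)$. Put $A=\sum_j\rho(w_j)$. Take $x\in Q_i\setminus\{0\}$, and a nonzero functional $\theta$ that is nonnegative on $Q_i$. The vectors $\rho(w_j)x$ lie in $Q_i$, and they span $U$ by irreducibility. Hence $\theta(Ax)>0$. As $\theta$ was arbitrary, $Ax$ lies in the interior of $Q_i$.

So the Perron–Frobenius theorem applies to the same map $A$ on both cones. Because the eigenvalue is simple, the two left eigenvectors are proportional. After replacing $Q_2$ by $-Q_2$ if necessary, one left eigenvector $\varphi$ is strictly positive on both cones away from zero. The eigenvector $v$ for this eigenvalue with $\varphi(v)=1$ then lies in both cones. Therefore

$$\rho(a)v\in Q_1\setminus\{0\}\qquad\text{and}\qquad-\rho(a)v\in Q_2\setminus\{0\}.$$

This makes $\varphi(\rho(a)v)$ both positive and negative, a contradiction.

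*The space $U$ splits in half.* Choose a subspace $U_1$ that is irreducible under $\Gamma_0$. It is nonzero and proper. Put $U_2=\rho(a)U_1$. By invertibility, each element of $\Gamma_0$ maps $U_1$ onto itself. If $\psi(b)=-1$, then

$$\rho(a)\rho(b)U_1=U_1=\rho(a)\rho(a)U_1,$$

so $\rho(b)U_1=U_2$. It follows that elements of $\Gamma_0$ preserve both subspaces, and all other elements exchange them. Thus $U_1+U_2$ and $U_1\cap U_2$ are invariant under $\Gamma$. Irreducibility gives $U=U_1\oplus U_2$, so $\dim U=2\dim U_1$.

*Each $\chi\in Y$ restricts to a character of $\Gamma_0$ that is positive on $U_1$.* Let $Q$ be its cone. If $Q\cap U_1\ne\{0\}$, we are done. Otherwise $Q\cap U_2=\{0\}$ as well, because $\chi(a)\rho(a)$ maps it injectively into $Q\cap U_1$. Step 2, applied to $\Gamma_0$, then makes the restriction positive on $U/U_2\cong U_1$.

*Counting.* Let $Y_0$ be the set of these restrictions. A character $\eta$ that is trivial on $\Gamma_0$ satisfies $\eta(a)\eta(b)=1$ whenever $\psi(b)=-1$. So $\eta$ is $1$ or $\psi$. Restriction is therefore at most two-to-one, and $|Y|\le2|Y_0|$. It identifies $1$ with $\psi$, so $|Y_0|<|Y|$. By induction,

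$$|Y|\le2|Y_0|\le2\dim U_1=\dim U.\qquad∎$$
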